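# When Does the Corrected Resampled t-Test Have the Right Size?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The corrected resampled t-test of Nadeau and Bengio is a standard tool for comparing learning algorithms. Their simulations suggest that it overestimates the variance in such comparisons, and yet they sometimes found it liberal. We ask for which test fractions and numbers of splits $J$ it has the right size. We consider pairs of smooth empirical risk minimizers, including nested and nearly tied pairs, for which the cross-validation estimator is not asymptotically normal. In the large-sample limit the variance is never underestimated. Nevertheless, at the 5% level with at most the recommended $J=15$ splits, the test is liberal for every test fraction. For all sufficiently large $J$, its worst-case asymptotic size equals the nominal size if and only if an explicit rational function is non-positive. As $J$ grows, this condition becomes $\tau(2+\tau)^2\ge(1+z^2)^2/2$, where $\tau$ is the ratio of test size to training size and $z$ is the normal critical value. At the 5% level, about 54% of the data must be held out.

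## 1 The Corrected Resampled t-Test and its Size

A test that uses too large a variance is expected to be conservative. This is the argument for the corrected resampled t-test (Nadeau & Bengio, 2003), which replaces the unknown correlation $\rho$ between two hold-out errors by the test fraction $\rho_0$. In their comparisons of two algorithms, $\rho$ was never found to exceed $\rho_0$. But their footnote 14 records two comparisons in which the test was liberal anyway, and attributes this to skewness. (Table and footnote numbers refer to their manuscript of April 2001.) Overestimation and skewness thus pull in opposite directions. We ask **whether the splits can be chosen so that overestimation always wins**.

Central limit theorems for cross-validation (Austern & Zhou, 2020; Bayle, Bayle, Janson, & Mackey, 2020) rest on stability conditions that can fail for close competitors (Bayle, Janson, & Mackey, 2026). Sharp worst-case results have recently been obtained for $K$-fold standard errors (arXiv:2612.42377; arXiv:2612.41595). Those bounds concern ratios of second moments, which do not determine the size of a test. Some restriction on the algorithms is unavoidable (Luo & Barber, 2024).

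The closest work concerns degenerate test statistics. Shi (2015) repairs the likelihood comparison of Vuong (1989) by adding a multiple of a sum of squared eigenvalues to the variance and simulating a critical value. Drton and Xiao (2016) study Wald statistics exactly at a singular point. Andrews and Mikusheva (2016) and Bei and Navjeevan (2026) use minimum-distance statistics near such a point; the latter give conditions under which the usual critical value is valid in dimension two. We shall see that random splitting adds a term of Shi's kind automatically, and we determine when that term is large enough. We know of no earlier result of this kind for a resampled t-test.

Let $Z_1,\dots,Z_n$ be independent with law $P$. Let $S_1,\dots,S_J$ be independent uniform random subsets of $\{1,\dots,n\}$ of size $n_1$, and put $n_2=n-n_1$. Write $\hat\mu_j$ for the average loss, or loss difference, on the examples outside $S_j$ after training on $S_j$. Its expectation is the generalization error ${}_{n_1}\mu$. With $\bar\mu$ and $S^2$ the sample mean and variance of the $\hat\mu_j$, the test rejects ${}_{n_1}\mu=\mu_0$ when

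$$|\bar\mu-\mu_0|>c\,\hat\sigma,\qquad \hat\sigma^2=\Big(\frac1J+\frac{n_2}{n_1}\Big)S^2,\qquad c=t_{J-1,1-\alpha/2}.\tag{1}$$

We let $n\to\infty$ with $J$ fixed and $n_2/n_1\to\tau\in(0,\infty)$. The law $P$ and the algorithms may change with $n$.

**Assumption 1** *There are a function $f$ with $Ef(Z)=0$ and a symmetric kernel $h$ with $E[h(Z,Z')\mid Z]=0$, both depending on $n$, such that*

$$\hat\mu_j-{}_{n_1}\mu=\frac1{n_2}\sum_{i\notin S_j}f(Z_i)+\frac1{n_1n_2}\sum_{i\in S_j,\,l\notin S_j}h(Z_i,Z_l)-\frac1{2n_1^2}\sum_{i\ne l\in S_j}h(Z_i,Z_l)+o_P(s_n).$$

*Here $s_n^2=\|f\|_2^2/n+\|h\|_2^2/n^2>0$, and $\|f\|_3/\sqrt n+\|h\|_3/n=o(n^{1/6}s_n)$.*

Neither the rank of $h$ nor its size relative to $f$ is restricted. Here are two instances.

- **Smooth empirical risk minimizers.** Let $\beta^*$ minimize $EQ(\beta;Z)$ in a fixed dimension. Let $\psi(Z)$ be the gradient of $Q$ at $\beta^*$, and let the mean Hessian $H$ be uniformly positive definite. Suppose that the first two derivatives at $\beta^*$ have bounded fourth moments, that the third derivatives have an envelope of bounded mean, and that $\hat\beta-\beta^*=-H^{-1}\bar\psi_{\rm train}+o(n^{-1/2})$ in $L^3$. Taylor's formula gives
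 $$\hat\mu_j=\bar Q_{\rm test}(\beta^*)-\bar\psi_{\rm test}'H^{-1}\bar\psi_{\rm train}+\tfrac12\bar\psi_{\rm train}'H^{-1}\bar\psi_{\rm train}+o(1/n)$$
 in $L^1$. So $f$ is the centered loss at $\beta^*$ and $h(Z,Z')=-\psi(Z)'H^{-1}\psi(Z')$. For a comparison, take differences. Assumption 1 then holds if $\liminf ns_n>0$ and $\|f\|_3=O(\|f\|_2)$.

- **The one-parameter example.** Let $Z\sim N(\beta,1)$ with $\beta=\theta/\sqrt n$. Compare predicting $0$ with predicting the training mean, under half the squared error. Assumption 1 holds with $f(Z)=\beta(Z-\beta)$ and $h(Z,Z')=(Z-\beta)(Z'-\beta)$.

The *asymptotic size* of (1) is the supremum, over all sequences satisfying Assumption 1, of the upper limit of the probability of rejecting the true value. We call the test *liberal* if this exceeds $\alpha$.

Section 2 reduces the problem to a Gaussian one, and Section 3 studies the resulting rejection probabilities. Section 4 contains the main theorem. Section 5 gives numerical values and Section 6 concludes. Notation and standard facts are collected in Appendix A.0.

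## 2 Analysis of the Hold-out Errors

Let $X,\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. For a vector $b$ and a symmetric matrix $A$, not both zero, the *Gaussian model* is

$$\begin{aligned}F(X)&=b'X+\tfrac12(X'AX-\operatorname{tr}A),\\ \hat\mu_j&=F(X)+\tau^{-1/2}\,\nabla F(X)'\xi_j-(1+\tfrac\tau2)(\xi_j'A\xi_j-\operatorname{tr}A).\end{aligned}\tag{2}$$

Here $X$ represents the data set and $\xi_j$ the $j$th split, as in Gaussian data splitting (Tian & Taylor, 2018). Let $\pi_J(b,A)$ be the probability that (1) rejects $\mu_0=0$ in this model, with $n_2/n_1$ replaced by $\tau$. It is unchanged when $(b,A)$ is rescaled.

**Lemma 1** *Under Assumption 1, with $c>1$, there are $(b_n,A_n)$ such that the probability of rejecting the true value is $\pi_J(b_n,A_n)+o(1)$. In the one-parameter example we may take $(b_n,A_n)=(\theta,1)$.*

**Proof** See Appendix A.1.

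Given $X$, the $\hat\mu_j$ in (2) are independent with mean $F(X)$, and

$$\tau\,Var[\hat\mu_j\mid X]=|\nabla F(X)|^2+\kappa\|A\|^2,\qquad \kappa=\frac{\tau(2+\tau)^2}{2}.\tag{3}$$

The term $\kappa\|A\|^2$ is the extra variance supplied by splitting. Formula (3) also explains what Nadeau and Bengio observed about $\rho$.

**Proposition 1** *In the Gaussian model, $\rho\le\rho_0=\tau/(1+\tau)$ and $Var[\bar\mu]\le E[\hat\sigma^2]$. Both inequalities are strict unless $A=0$.*

**Proof** The covariance of two hold-out errors is $Var[F]=|b|^2+\frac12\|A\|^2$. By (3),

$$\frac{\rho}{1-\rho}=\tau\,\frac{|b|^2+\frac12\|A\|^2}{|b|^2+(1+\kappa)\|A\|^2}\le\tau .\tag{4}$$

Finally, $Var[\bar\mu]/E[\hat\sigma^2]=(\frac1J+\frac\rho{1-\rho})/(\frac1J+\tau)$. ∎

When $A=0$ the statistic has exactly Student's distribution, so $\pi_J(b,0)=\alpha$. The asymptotic size is therefore at least $\alpha$.

## 3 Rejection Probabilities

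Put $z=z_{1-\alpha/2}$ and $k=(1+z^2)/2$. In view of (3), define

$$\pi_\infty(b,A)=P\big(F^2>z^2(|\nabla F|^2+\kappa\|A\|^2)\big).$$

### 3.1 Infinitely Many Splits

Two lemmas in one dimension are needed first. For $z\ge3/2$ and $N\sim N(0,1)$, let

$$z_-=\sqrt{z^2-1},\qquad q=E(z_--N)_+,\qquad I(\delta,\zeta)=\Big[\delta-\frac\zeta{\sqrt{1-\delta^2}},\ \delta+\frac\zeta{\sqrt{1-\delta^2}}\Big].$$

**Lemma 2** *Let $x$ be a unit-variance Gaussian variable, conditioned on a bounded interval and then centered. Then $Ex^2\le1$ and $Ex^4\le12$. For $\zeta\ge z\ge3/2$ and $|\delta|\le1/2$,*

$$P\big(x\notin I(\delta,\zeta)\cup[-q,q]\big)\le\max\{2\bar\Phi(\zeta),\bar\Phi(z_-)\}.$$

*Moreover, $\bar\Phi(z_-)<2\bar\Phi(z)$.*

**Proof** See Appendix A.2.

**Lemma 3** *Let $z\ge3/2$ and $F(x)=bx+\frac a2(x^2-v)$, with $|a|\le1$ and $0\le v\le1$. Then $F^2\le z^2(F'^2+k^2)$ on $I(\delta,\zeta)\cup[-q,q]$, for some $|\delta|\le1/2$ and some $\zeta\ge z+\gamma_0(1+b^2)^{-2}$. Here $\gamma_0$ is a positive continuous function of $z$.*

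**Proof** See Appendix A.3.

**Proposition 2** *There is a positive continuous function $\gamma$ on $[3/2,\infty)$ with the following property. For $F$ as in (2), in any dimension, and any $\lambda>0$ with $\lambda\ge\|A\|_{\rm op}$,*

$$P\big(F^2>z^2(|\nabla F|^2+k^2\lambda^2)\big)\le2\bar\Phi(z)-\gamma(z)\Big(1+\frac{E|\nabla F|^2}{\lambda^2}\Big)^{-2}.\tag{5}$$

Taking $\lambda=\|A\|$ gives $\pi_\infty\le\alpha$ whenever $\kappa\ge k^2$. The last term in (5) will let us pass to finite $J$.

**Proof** Scale so that $\lambda=1$. First let $x$ be as in Lemma 2, and let $F$ be as in Lemma 3 with $v=Ex^2$. The two lemmas bound the probability of $F^2>z^2(F'^2+k^2)$ by $\alpha-60\gamma(1+b^2)^{-2}$, for a positive continuous $\gamma\le\alpha$. We have $1+b^2\le2(1+F'^2)(1+x^2)$ and $E(1+x^2)^2\le15$. Hence

$$P\big(F^2>z^2(F'^2+k^2)\big)+\gamma\,E(1+F'^2)^{-2}\le\alpha.\tag{6}$$

We pass to $\mathbb R^d$ by localization (Lovász & Simonovits, 1993). The argument is that of Fradelizi and Guédon (2004), adapted to an equality constraint.

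Let $K$ be a closed ball centered at the origin, let $\phi_d$ be the Gaussian density, and put $F_K=F-E[F\mid X\in K]$. Take a continuous $g$ between $0$ and the indicator of the open set $\{F_K^2>z^2(|\nabla F|^2+k^2)\}$. Let $\mathcal P$ be the set of log-concave probability measures $\nu$ on $K$ with $\int F_K\phi_d\,d\nu=0$. It is weakly compact and contains the uniform measure. Consider

$$\Lambda(\nu)=\int\big[g+\gamma(1+|\nabla F|^2)^{-2}-\alpha\big]\phi_d\,d\nu .$$

Among the maximizers of $\Lambda$ on $\mathcal P$, choose one maximizing $\sum_i2^{-i}(\int f_i\,d\nu)^2$, where the $f_i$ are dense in the unit ball of $C(K)$. By strict convexity, this $\nu$ is not a proper mixture of two distinct members of $\mathcal P$.

Suppose that its support has dimension at least two. Rotate a half-space about a relative interior point, within the affine hull. The integral of $F_K\phi_d\,d\nu$ over the half-space changes sign after half a turn, so it vanishes at some position. This splits $\nu$ into two members of $\mathcal P$, which is impossible.

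Suppose next that $\nu$ has a density $\varrho$ on a segment, and fix an interior point $x_0$. The integrals of $F_K\phi_d\,d\nu$ on the two sides of $x_0$ are opposite, and they are nonzero, since otherwise $\nu$ splits. Put $\varrho_\eta(x)=\frac12\varrho(x_0)e^{\eta(x-x_0)}$ and write

$$\varrho=\min(\varrho,\varrho_\eta)+(\varrho-\varrho_\eta)_+ .$$

Both terms are log-concave, the second because $\log(e^y-1)$ is concave and increasing. As $\eta\to\pm\infty$, the second term tends to the restriction of $\varrho$ to one side of $x_0$ or the other. So for some $\eta$ both terms satisfy the constraint. They must then be proportional to $\varrho$, and their values at $x_0$ give $\varrho=2\varrho_\eta$.

Thus $\phi_d\,d\nu$ is proportional to a unit-variance Gaussian restricted to a segment. Along that segment, $F_K$ is a quadratic of mean zero with $|F_K''|\le1$ and $|F_K'|\le|\nabla F|$. By (6), $\Lambda(\nu)\le0$.

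The only other possibility is a point mass. There $F_K=0$, so $g=0$ and again $\Lambda(\nu)\le0$.

Hence $\Lambda\le0$ at the uniform measure. Let $g$ increase to the indicator and then let $K$ increase to $\mathbb R^d$. Fatou's lemma and Jensen's inequality give (5). ∎

### 3.2 Finitely Many Splits

Proposition 2 leaves almost no margin when $A$ is small relative to $b$. There we need an expansion that is uniform in $J$ and $d$. Put

$$p=(1+\tau)^2,\qquad w=\frac1{1+J\tau},\qquad m=\frac J{J-1+c^2},\qquad u=c^2m,$$

$$D=\frac{(J-1)(J-2)}{2(J+1)(J+3)}\Big(J-\frac{3u(J+2)}J\Big),$$

and define

$$\begin{aligned}\Gamma_J(\tau)={}&\tfrac14\big[1-w+(1+w)u+pw\{3(1-w)-(3-w)u\}\big]^2\\&+\tfrac1{2J}\big[u\{1-pw(2-w)\}+(p-1)(J-1)wm\big]^2\\&+p^2w(1-w)^2\big\{\tfrac32w+(1-w)u\big\}-(p-1)^2wmD.\end{aligned}\tag{7}$$

After rotating and rescaling, take $b=e_1$ and $A=\epsilon B$ with $\|B\|=1$. Split $B$ into its corner entry $B_{11}$, the rest $B_{1\bullet}$ of its first row, and the remaining block $B_{\bullet\bullet}$.

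**Proposition 3** *Let $T\subset(0,\infty)$ be a compact interval.*

1. *For $d=1$, every $J\ge2$ and every $\tau>0$, we have $\pi_J(1,\epsilon)=\alpha+q_1\epsilon^2+O(\epsilon^4)$, where $q_1$ is a positive multiple of $\Gamma_J(\tau)$.*
2. *There is a $J_1$ such that, for $J_1\le J\le\infty$ and $\tau\in T$,*
$$\pi_J(e_1,\epsilon B)=\alpha+\epsilon^2\big(q_1B_{11}^2+q_2|B_{1\bullet}|^2+q_3\|B_{\bullet\bullet}\|^2\big)+\epsilon^4q_4(B)+O(|\epsilon|^5).$$
*The numbers $q_1,q_2,q_3$ do not depend on $d$ or $B$. Both $q_4$ and the constant in the remainder are bounded uniformly in $J,\tau,d,B$.*
3. *If $J\to\infty$, $\tau$ converges in $T$ and $\|B-e_1e_1'\|\to0$, then $q_1,\dots,q_4$ tend to their values at $J=\infty$. There,*
$$(q_1,q_2,q_3)=z\phi(z)\,\big(k^2-\kappa,\ -z^2-2\kappa,\ -\tfrac12-\kappa\big).$$

**Proof** See Appendix A.4.

## 4 Inference about ${}_{n_1}\mu$

We can now answer the question of Section 1.

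**Theorem 1** *Let $0<\alpha\le0.13$, and let $T\subset(0,\infty)$ be a compact interval.*

1. *For every $J\ge2$ and $\tau>0$, the corrected resampled t-test is liberal if $\Gamma_J(\tau)>0$.*
2. *If $\alpha\le0.05$ and $2\le J\le15$, it is liberal for every $\tau>0$.*
3. *There is a $J_0=J_0(\alpha,T)$ such that, for $J\ge J_0$ and $\tau\in T$, its asymptotic size equals $\alpha$ if and only if $\Gamma_J(\tau)\le0$.*
4. *Let $\tau^*$ be the positive root of $\tau(2+\tau)^2=(1+z^2)^2/2$. If $\tau>\tau^*$, the asymptotic size equals $\alpha$ for all large $J$. If $\tau<\tau^*$, it exceeds $\alpha$ by an amount bounded away from zero as $J\to\infty$.*

**Proof**

1\. Apply Lemma 1 and Proposition 3 to the one-parameter example, with $\theta=1/\epsilon$ large and fixed.

2\. Here $c^2\ge t_{14,0.975}^2>4.6$, so $m\le1$ and $u\ge3/2$. Dropping the two squares in (7) gives

$$\Gamma_J(\tau)\ge p^2w\big[\tfrac32(1-w)^2-(1-1/p)^2D_+\big].$$

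The last factor of $D$ is at most $J-13.8(J+2)/(J+3.6)$. For $J\le12$ this is negative, so $\Gamma_J>0$.

For $13\le J\le15$ it is below $2.4$, so $D<1.2$. If $\tau\le J-2$, then $1-w\ge1-1/p$. Otherwise $1-w\ge1-(J-1)^{-2}\ge143/144$. In both cases $\Gamma_J>0$.

3\. Necessity is item 1. For sufficiency, first note from (7) that

$$\Gamma_J(\tau)\to k^2-\kappa\quad\text{uniformly on }T.\tag{8}$$

If no $J_0$ exists, Lemma 1 gives a sequence of Gaussian models with $J\to\infty$, $\tau\in T$, $\Gamma_J(\tau)\le0$ and $\pi_J(b,A)>\alpha$. Normalize $|b|^2+\|A\|^2=1$, and pass to a subsequence along which $\tau$ and $\|A\|$ converge. By (8), $\lim\kappa\ge k^2$.

*Suppose that $\|A\|\to\eta>0$.* The $\hat\mu_j$ have uniformly bounded fourth moments and are independent given $X$. Hence $\bar\mu-F$ and $\hat\sigma^2-|\nabla F|^2-\kappa\|A\|^2$ tend to $0$ in probability. Also $c\to z>3/2$, and $\kappa\|A\|^2$ stays away from zero. For any $z'\in[3/2,z)$, Proposition 2 with $\lambda=\|A\|$ therefore gives

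$$\limsup\pi_J(b,A)\le2\bar\Phi(z')-\gamma(z')\,\eta^4/4 .$$

This is less than $\alpha$ for $z'$ close to $z$, a contradiction.

*Suppose that $\|A\|\to0$.* Use Proposition 3, with $\epsilon\to0$ and signs chosen so that $B_{11}\ge0$. Eventually $q_1\le0$, while $q_2$ and $q_3$ are below a negative constant. Since $\pi_J>\alpha$ and $q_4$ is bounded, we must have

$$\|B-e_1e_1'\|\to0,\qquad q_1\to0,\qquad \liminf q_4(B)\ge0 .$$

By item 3 of Proposition 3, the limiting value of $\tau$ has $\kappa=k^2$, and at that value $\pi_\infty(1,\epsilon)\ge\alpha-O(|\epsilon|^5)$. But Proposition 2 gives

$$\pi_\infty(1,\epsilon)\le\alpha-\gamma(z)\,\epsilon^4(1+2\epsilon^2)^{-2}.$$

This is again a contradiction.

4\. The inequality $\tau>\tau^*$ means $\kappa>k^2$, so the first claim follows from (8) and item 3. If $\tau<\tau^*$, Proposition 3 gives an $\epsilon$ with $\pi_\infty(1,\epsilon)>\alpha$. By the law of large numbers, $\pi_J(1,\epsilon)\to\pi_\infty(1,\epsilon)$. ∎

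For large $J$, then, the one-parameter example decides the matter. If the test is valid there for all large $\theta$, it is valid for every comparison satisfying Assumption 1.

## 5 Numerical Illustration

All values below are evaluations of formulas. We ran no new simulation.

### 5.1 Agreement with the Original Simulations

Nadeau and Bengio compare the sample mean with simple linear regression. For a weak signal, this corresponds to $(b,A)=(\theta,1)$, where $\theta^2$ is the number of examples used times the signal-to-noise variance ratio. Table 1 compares (4) with their results. All twelve predictions lie inside the reported intervals, with nothing fitted.

| Simulation | $(n_1,n_2)=(\frac n2,\frac n2)$ | $(\frac n2,\frac n{10})$ | $(\frac{9n}{10},\frac n{10})$ |
|---|---|---|---|
| 1 | .253 [.225, .298] | .113 [.103, .143] | .079 [.062, .091] |
| 2 | .455 [.426, .482] | .158 [.146, .184] | .097 [.084, .109] |
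| 3 | .250 [.226, .282] | .113 [.089, .128] | .079 [.059, .085] |
| 4 | .411 [.399, .455] | .150 [.131, .165] | .095 [.086, .109] |

Table 1: The correlation $\rho_{A-B}$ from (4), with the 95% intervals of Nadeau and Bengio's Table 2.

### 5.2 The Choice of $n_2$ and $J$

| $J$ | 2 to 15 | 30 | 50 | 100 | $\infty$ |
|---|---|---|---|---|---|
| Test fraction | none | 72% | 62% | 58% | 54% |

Table 2: The fraction $n_2/n$ at which $\Gamma_J$ turns negative, for $\alpha=0.05$. The condition $\Gamma_J\le0$ is necessary for every $J$ and is proved sufficient for $J\ge J_0$.

The limiting threshold is 46% for $\alpha=0.10$ and 66% for $\alpha=0.01$. With many splits, equal halves are thus valid at the 10% level but not at the 5% level. The variance $Var[F]$ does not depend on $\tau$, so large test sets cost no precision as $J\to\infty$. Their price is that ${}_{n_1}\mu$ refers to a smaller training set.

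Below the threshold, the excess can be large. In the one-parameter example with $J=\infty$, put $Y=\theta+X$. Solving the quadratic inequality shows that the test accepts exactly when

$$\Big|\sqrt{Y^2+\kappa}-\sqrt{\theta^2+1+\kappa+z^2}\Big|\le z .$$

For the usual 90/10 split, $\alpha=0.05$ and $\theta=1.5$, the rejection probability is $0.155$. This happens although $Var[\bar\mu]/E[\hat\sigma^2]=0.79$.

## 6 Conclusion

For smooth empirical risk minimizers, the correction of Nadeau and Bengio never underestimates the limiting variance. Whether the test has the right size is decided, for large $J$, by the sign of $\Gamma_J(\tau)$. The customary choices of $n_2$ and $J$ fall on the wrong side. With many splits and a test set somewhat larger than the training set, the same test is asymptotically valid at the 5% level, however close the two algorithms are.

We have not given an explicit $J_0$, nor the exact worst-case size when the test is liberal. Assumption 1 does not cover trees, nearest neighbors or, in general, algorithms trained on a loss other than the one used for testing.

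## Appendix

### A.0 Some prerequisites

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The norm $|\cdot|$ is Euclidean, and $\|A\|$ is the Frobenius norm. Letters introduced in an appendix are local to it. We use the following facts.

- Log-concave probability measures on a compact convex set form a weakly compact set. Each is a point mass or has a log-concave density on the affine hull of its support (Borell, 1974).
- For Gaussian polynomials of bounded degree, each $L^r$ norm is at most a dimension-free multiple of the $L^2$ norm (hypercontractivity).
- A nonzero Gaussian polynomial $\Psi$ of degree at most four satisfies $P(|\Psi|\le\eta\|\Psi\|_2)\le C\eta^{1/4}$, with $C$ absolute (Carbery & Wright, 2001).
- Independent centered variables satisfy $E|\sum_{l\le n}\eta_l|^3\le C\sqrt n\sum_lE|\eta_l|^3$ (Marcinkiewicz–Zygmund).

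### A.1 Proof of Lemma 1

Replace $f$ and $h$ by their conditional expectations on a finite partition of the sample space. Take it fine enough that the expansion changes by $o(s_n)$ in $L^2$. This preserves centering and does not increase $L^3$ norms.

Let $\psi$ be an orthonormal basis of the centered functions on the partition. Then $f=\sqrt n\,s_nb'\psi$ and $h(Z,Z')=ns_n\psi(Z)'A\psi(Z')$, with $|b|^2+\|A\|^2\to1$. In the one-parameter example, simply use $\psi(Z)=Z-\beta$.

Condition on the splits, and replace the $\psi(Z_i)$ one at a time by standard Gaussian vectors. This is Lindeberg's method, as in Rotar' (1979). The $J$ main terms, divided by $s_n$, are affine in the $i$th vector. Their part $\Delta_i$ involving that vector has the same conditional mean and covariance before and after the replacement.

Substituting Gaussian vectors in $f$ or $h$ increases their $L^3$ norms by at most a constant factor. The last fact of A.0, applied conditionally on the $i$th vector, gives

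$$\|\Delta_i\|_3\le C\big(\|f\|_3/n+\|h\|_3/n^{3/2}\big)/s_n=o(n^{-1/3}).$$

So the expectation of a function with bounded third derivatives changes by $o(1)$ in total.

Let $x_j$ and $y_j$ be $\sqrt n$ times the training and test averages of the Gaussian vectors. Restoring the centered diagonal terms costs $O(n^{-1/2})$ in $L^2$. The $j$th term is then the centered version of

$$b'y_j+x_j'Ay_j-\tfrac12x_j'Ax_j.$$

The vectors $(x_j,y_j)_{j\le J}$ have covariance $\Sigma_n\otimes I_d$, where $\Sigma_n$ is determined by the overlaps of the splits. It converges in probability to the matrix $\Sigma$ corresponding to

$$x_j=X-\sqrt\tau\,\xi_j,\qquad y_j=X+\xi_j/\sqrt\tau .$$

Couple the two through $\Sigma_n^{1/2}$ and $\Sigma^{1/2}$. The centered forms then differ by $O(\|\Sigma_n^{1/2}-\Sigma^{1/2}\|)$ in $L^2$, uniformly in $d$. Substituting for $x_j$ and $y_j$ gives (2).

The actual and Gaussian $J$-vectors are thus tight and have the same subsequential limits. It remains to show that these limits put no mass on $\{\Psi=0\}$, where $\Psi=\bar\mu^2-c^2\hat\sigma^2$. In the Gaussian model, Proposition 1 and (3) give

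$$\|\Psi\|_2\ge|E\Psi|\ge(c^2-1)(|b|^2+\|A\|^2).$$

The Carbery–Wright inequality completes the proof. ∎

### A.2 Proof of Lemma 2

Write $x=N-m$, with $N$ conditioned on $[-L,L']$. Let $\Pi$ be the Gaussian mass of this interval and $m$ the conditional mean. By reflection, assume $m\ge0$.

*Moments and one tail.* The increasing map $T(y)=\Phi^{-1}(\Phi(-L)+\Pi\Phi(y))-m$ sends $N(0,1)$ to the law of $x$. It is 1-Lipschitz because $\phi\circ\Phi^{-1}$ is concave and nonnegative; this is a case of Caffarelli (2000). Comparison with an independent copy gives $Ex^2\le1$ and $Ex^4\le12$.

Taking expectations in $T(z_-)-T(N)\le(z_--N)_+$ gives $T(z_-)\le q$. Hence $P(x>q)\le\bar\Phi(z_-)$, and likewise $P(x<-q)\le\bar\Phi(z_-)$.

Put $I=I(\delta,\zeta)$. If the range of $x$ does not contain $I$, then $x$ can leave $I$ on one side only, and the required bound follows.

*Two tails.* Now suppose that the range contains $I$. Put

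$$\ell=\frac\zeta{\sqrt{1-\delta^2}},\qquad G=\int_I\phi,\qquad G_0=1-2\bar\Phi(\zeta),\qquad \omega=\frac{\ell\{\phi(\ell-\delta)+\phi(\ell+\delta)\}}G .$$

Consider first the interval with center $\delta$ and half-length $\ell_0=\zeta e^{\delta^2/2}$. For $\delta\ge0$, the derivative of its Gaussian mass in $\delta$ has the sign of $\ell_0\delta-\tanh(\ell_0\delta)\ge0$. So its mass is at least $G_0$.

Since $(1-y)e^y\le1-y^2/2$ for $y\ge0$, we have $\ell_0\le\ell(1-\delta^4/4)$. Adding the two remaining strips gives $G\ge G_0+G\omega\delta^4/4$, and so

$$\log(G/G_0)\ge\omega\delta^4/4 .$$

Using $\cosh y\le e^{y^2/2}$, $|\delta|\le1/2$ and $\zeta\ge3/2$, we also get

$$\omega\le\frac{2\zeta\phi(\zeta)}{G_0\sqrt{(1-\delta^2)e^{\delta^2}}}\le\frac{0.3886}{0.8663\times0.9813}<0.46 .$$

The Gaussian centroid of $I$ is $\omega\tanh(\ell\delta)/\ell$, which is at most $\omega|\delta|$ in absolute value. Apply Jensen's inequality to

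$$P(x\in I)=\Pi^{-1}\int_I\phi(y)e^{-my-m^2/2}\,dy,$$

and use $m|\delta|\le\delta^4/4+\frac34m^{4/3}$. This gives

$$\log\frac{P(x\in I)}{G_0}\ge-\log\Pi-\frac{m^2}2-\frac34\omega m^{4/3}\ge-\log\Phi(L)-\frac{M^2}2-\frac34(0.46)M^{4/3}=:W(L),$$

where $M=\phi(L)/\Phi(L)\ge m$ is the mean of $N$ given $N\ge-L$.

Because the range contains $I$,

$$L+M\ge L+m\ge\ell-|\delta|\ge\zeta-\frac1{2\zeta}\ge\frac76 .$$

The function $L+M$ is increasing in $L$ and is below $1.14$ at $L=3/4$. Thus $L>3/4$.

For $L\ge3/4$ we have $M\le0.39$ and $\Phi(L)\ge0.773$. Hence $LM\le\phi(1)/0.773<0.32$ and $L^3M\le3^{3/2}\phi(\sqrt3)/0.773<0.6$. Since $M'=-M(L+M)$,

$$-\frac{W'}M=1-LM-M^2-0.46\,(LM^{1/3}+M^{4/3})\ge1-0.32-0.153-0.46\,(0.85+0.29)>0 .$$

So $W$ decreases to $W(\infty)=0$ on this range, and $P(x\in I)\ge G_0$. For $\delta=0$, this conclusion is contained in Szarek and Werner (1999).

*The last claim.* For $Q\sim\chi_1^2$,

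$$\frac{\bar\Phi(z_-)}{\bar\Phi(z)}=E\Big[\sqrt{eQ/(Q-1)}\ \Big|\ Q>z^2\Big],$$

which decreases in $z$. At $z=3/2$ we have $\bar\Phi(z_-)<0.132<0.133<2\bar\Phi(z)$. ∎

### A.3 Proof of Lemma 3

Call $x$ *accepted* if $F(x)^2\le z^2(F'(x)^2+k^2)$.

*The interval $[-q,q]$.* Since $F=xF'-\frac a2(x^2+v)$, the Cauchy–Schwarz inequality gives

$$F^2\le\Big[x^2+\Big(\frac{x^2+1}{z^2+1}\Big)^2\Big](F'^2+k^2).$$

Put $\eta=q^2-z_-^2$. By Mills' inequality, $0\le q-z_-\le\phi(z_-)/z^2\le0.1z_-$. Therefore

$$\eta(z^2+2)\le2.1\,\phi(1)\cdot\tfrac{17}9<1.$$

It follows that $(q^2+1)/(z^2+1)\le1-\eta$. For $|x|\le q$, the bracket is at most $z_-^2+\eta+(1-\eta)=z^2$, as required.

*The interval $I(\delta,\zeta)$.* Changing the signs of $F$ and $x$, assume $a,b\ge0$. Put $\zeta_0=z\sqrt{1+(b+z+1)^{-2}}$. At $x=\zeta_0$ we have $0\le F\le xF'$ and $F'\le b+z+1$, so $\zeta_0$ is accepted. If $a=0$, take $(\delta,\zeta)=(0,\zeta_0)$.

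For $a>0$, put $\theta=b/a$, $K=k/a$, $Y=\theta+x$ and $R^2=\theta^2+v+K^2+z^2$. Acceptance means

$$R-z\le\sqrt{Y^2+K^2}\le R+z .$$

If $R-z\le K$, the accepted set is an interval centered at $-\theta\le0$, and $(0,\zeta_0)$ works again.

Otherwise let $y_\pm=\sqrt{(R\pm z)^2-K^2}$, and let $C$ and $\ell$ be the center and half-length of $[y_-,y_+]$. With $\delta=C-\theta$, the interval $[\delta-\ell,\delta+\ell]$ is accepted and contains $\zeta_0$. If $\delta\le0$, it contains $[-\zeta_0,\zeta_0]$. So suppose that $\delta>0$.

We have $C\ell=Rz$ and $C^2+\ell^2=\theta^2+v+2z^2$. Hence $(C^2-z^2)(\ell^2-z^2)=K^2z^2$, and both factors are positive because their sum is nonnegative. Put $y=1-z^2/\ell^2\in(0,1)$. Then

$$C^2y=z^2y+K^2(1-y),\qquad \delta(2C-\delta)=v+z^2-\frac{z^2y}{1-y}\le2k-z^2y.\tag{9}$$

Concavity of the square root and $K\ge k$ give $2C\sqrt y\ge2k-(z-1)^2y$. Thus $\sqrt y\,(2C-\sqrt y)>2k-z^2y$. The map $s\mapsto s(2C-s)$ increases on $[0,C]$, which contains both $\delta$ and $\sqrt y$. So $\delta<\sqrt y$. Using (9) again,

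$$\frac\delta{\sqrt y}\le\frac{2k-(z^2-1)y}{2k-(z-1)^2y}\le1-\frac y{2k}.$$

The accepted interval is therefore $I(\delta,\zeta)$ with

$$\zeta^2=z^2\,\frac{1-\delta^2}{1-y}\ge z^2\Big(1+\frac{y^2}{2k}\Big).$$

Since $C\le\theta+1$, (9) gives $y\ge k^2/\{(b+1)^2+k^2\}$. This yields the stated bound on $\zeta$.

Finally, if $\delta>1/2$, then $I(\delta,\zeta)\supset I(1/2,\zeta)$, because the half-length has derivative greater than $1$ on $[1/2,1)$. ∎

### A.4 Proof of Proposition 3

*A conditional expansion.* Let $r\ge0$, and let $P_1,P_2,P_3$ be real polynomials of degree at most two. Let $R$ be $1+r$ plus the sum of the absolute values of their coefficients. Put

$$G_\epsilon(x)=r\sqrt{1+\epsilon P_2(x)+\epsilon^2P_3(x)}-\epsilon P_1(x),$$

and suppose that the radicand is nonnegative for real arguments. We claim that, for $N\sim N(0,1)$ and an absolute constant $C$,

$$\Big|P\big(N>G_\epsilon(N)\big)-\sum_{i=0}^4a_i\epsilon^i\Big|\le CR^{20}|\epsilon|^5,\qquad|a_i|\le CR^{4i}.\tag{10}$$

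For complex $x$ and $\epsilon$ with $|x|\le M$, $M\ge1$ and $|\epsilon|R^2M^2\le1/25$, we have $|G_\epsilon(x)-r|<1/2$. Take $M=R$. By Rouché's theorem, $x=G_\epsilon(x)$ has a unique root $x(\epsilon)$ in $|x-r|<1$, and this root is analytic for $|\epsilon|<1/(25R^4)$. The function $\bar\Phi(x(\epsilon))$ is bounded there by an absolute constant. Let $a_i$ be its Taylor coefficients. Cauchy's estimates bound them as in (10).

If $\epsilon$ is real and $|\epsilon|R^4\le1/625$, take $M=|\epsilon|^{-1/4}$. On $\{|N|\le M\}$, the event in (10) is $\{N>x(\epsilon)\}$, and (10) follows. If $|\epsilon|R^4>1/625$, then (10) follows from the bounds on the $a_i$ alone.

Implicit differentiation shows that the $a_i$ are continuous in $r$ and the coefficients. It also gives $a_0=\bar\Phi(r)$ and

$$2a_2=\phi(r)\,(rU^2-2UU'-rV),\qquad U=P_1-\tfrac r2P_2,\qquad V=P_3-\tfrac14P_2^2,\tag{11}$$

with the polynomials evaluated at $r$.

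*Item 2.* Write (2) as $\hat\mu_j=X_1+\xi_{j1}/\sqrt\tau+\epsilon Q_j$. Let $\bar\xi$ and $s^2$ be the sample mean and variance of the $\xi_{j1}$, and put $\eta_j=\xi_{j1}-\bar\xi$. The variable $N=\sqrt{1-w}\,(X_1+\bar\xi/\sqrt\tau)$ is standard normal. Condition on all Gaussian coordinates orthogonal to it. Rejection in the upper tail is then the event in (10), with $r=cs$ and

$$P_1=\sqrt{1-w}\,\bar Q,\qquad P_2=\frac{2\sqrt\tau\sum_j\eta_jQ_j}{(J-1)s^2},\qquad P_3=\frac{\tau\sum_j(Q_j-\bar Q)^2}{(J-1)s^2}.$$

These have degree at most two in $N$, because $Q_j-\bar Q$ is affine in $N$. For $J=\infty$, take $N=X_1$, $r=z$ and

$$P_1=\tfrac12(X'BX-\operatorname{tr}B),\qquad P_2=2(BX)_1,\qquad P_3=|BX|^2+\kappa\|B\|^2.\tag{12}$$

By hypercontractivity, the coefficients of the $Q_j$ have moments bounded uniformly in $J,d,B$ and $\tau\in T$. Any fixed moment of $s^{-2}$ is bounded for large $J$. So $ER^{20}$ is uniformly bounded for $J\ge J_1$, and we may average (10).

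Changing the sign of every Gaussian variable exchanges the lower tail at $\epsilon$ with the upper tail at $-\epsilon$. Hence

$$\pi_J=\alpha+2\epsilon^2Ea_2+2\epsilon^4Ea_4+O(|\epsilon|^5).$$

By (11), $Ea_2$ is a quadratic form in $B$. It is invariant under orthogonal maps fixing $e_1$, so it is a linear combination of

$$B_{11}^2,\quad|B_{1\bullet}|^2,\quad\|B_{\bullet\bullet}\|^2,\quad(\operatorname{tr}B_{\bullet\bullet})^2,\quad B_{11}\operatorname{tr}B_{\bullet\bullet}.$$

Padding $B$ with zeros shows that the coefficients do not depend on $d$. The form is bounded on $\|B\|=1$ uniformly in $d$, so the last two coefficients vanish.

*Item 3.* Let $J\to\infty$, with $\tau$ convergent and $B$ tending to a fixed matrix. By the law of large numbers given $X$, the variable $r$ and the coefficients of the $P_i$ tend in probability to those in (12). Since $ER^{20}$ is bounded, $Ea_2$ and $Ea_4$ converge. Choosing $B$ in each of the three blocks gives convergence of $q_1,q_2,q_3$.

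For (12), at $X_1=z$,

$$U=-kB_{11}+\tfrac12(X_\bullet'B_{\bullet\bullet}X_\bullet-\operatorname{tr}B_{\bullet\bullet}),\qquad U'=B_{1\bullet}X_\bullet,$$

$$EV=z^2|B_{1\bullet}|^2+\|B_{\bullet\bullet}\|^2+\kappa\|B\|^2 .$$

Inserting these in (11) gives the stated values.

*Item 1.* Let $d=1$, and expand in $\epsilon/\sqrt{1-w}$ instead of $\epsilon$. Put $H=\sqrt{(1-w)/\tau}\;\bar\xi$. Then $H=wN+\sqrt{w(1-w)}\,N_1$, where $N_1$ is standard normal and independent of $N$ and the $\eta_j$. Define

$$\chi=\tfrac12(p-1)\sqrt{Jw},\qquad M_3=\frac{\sum_j\eta_j^3}{(J-1)s^2},\qquad M_4=\frac{\sum_j(\eta_j^2-\overline{\eta^2})^2}{(J-1)s^2}.$$

Here $2Q_j=(X+\xi_j/\sqrt\tau)^2-p\,\xi_j^2/\tau+1+\tau$. Substitution gives

$$\begin{aligned}2P_1&=N^2-1-p(H^2-w)-(p-1)(J-1)w(s^2-1),\\ \tfrac12P_2&=N-pH-\chi M_3,\\ V&=\chi^2(M_4-M_3^2).\end{aligned}$$

As $M_3/s$ and $M_4/s^2$ are bounded, $R$ has all moments for every $J\ge2$. So (10) may again be averaged.

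The direction of $(\eta_j)$ is independent of $s$. Also $E(\sum_j\eta_j^3)^2=6(J-1)(J-2)/J$ and $E\sum_j\eta_j^4=3(J-1)^2/J$. With $g=\frac{(J-1)(J-2)}{(J+1)(J+3)}$, it follows that

$$E[M_3\mid s]=0,\qquad E[M_3^2\mid s]=6gs^2/J,\qquad E[M_4-M_3^2\mid s]=2gs^2 .$$

Put $\omega=pw(1-w)$ and

$$2v=1-pw^2+r^2\{1-pw(2-w)\}+(p-1)(J-1)w(s^2-1).$$

At $N=r$,

$$\begin{aligned}U&=-v+p\sqrt{w(1-w)^3}\;rN_1-\tfrac\omega2(N_1^2-1)+r\chi M_3,\\ U'&=\omega r-pw\sqrt{w(1-w)}\,N_1 .\end{aligned}$$

Therefore (11) gives

$$\frac{E[2a_2\mid s]}{r\phi(r)}=(v+\omega)^2+\tfrac32\omega^2+p^2w(1-w)^3r^2+\tfrac12g\,w(p-1)^2(3c^2s^4-Js^2).\tag{13}$$

Weighting the law of $s$ by $r\phi(r)$ makes $(J-1+c^2)s^2$ a $\chi^2_J$ variable. Under this law, $s^2$ has mean $m$ and variance $2m^2/J$. Using $(J-1)(m-1)=1-u$, the mean of $(v+\omega)^2$ is the sum of the first two lines of (7). The other terms of (13) give the third line. Hence

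$$q_1=\frac{E[r\phi(r)]}{1-w}\,\Gamma_J(\tau).\qquad∎$$
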